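# The one-half threshold for lowering site linkages simultaneously

Claude

*Autonomous unpublished manuscript*

Barrett, Bura, Huang and Reidys showed that deleting a suitable row of an alignment lowers the average variation of information over a set of non-pure links (pairs of columns). We determine what fraction of the individual links can be lowered at once. Consider $k$ rows and $L$ non-pure links over a fixed alphabet.

At least half of the links can always be lowered by deleting $O(L^{3/2}\sqrt k)$ rows. For fixed $L$, a strict majority can be lowered by deleting $O(\sqrt k)$ rows, and this order is optimal for every even $L$.

The fraction one half cannot be improved. For every $\varepsilon>0$ we construct binary alignments, with $L$ selected links, in which lowering $(\frac12+\varepsilon)L$ links leaves at most $C(1+ke^{-\gamma L})$ rows. Here $C,\gamma>0$ depend only on $\varepsilon$, and the bound is optimal up to their values.

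## 1. Introduction

A multiple sequence alignment is an array of symbols whose rows are sequences and whose columns are sites. The dependence between two sites can be measured by their variation of information [2]. A pair of sites is a *link*, and a link is *pure* if this distance vanishes. Barrett, Bura, Huang and Reidys [1] proposed extracting coherent sub-alignments by deleting rows so that a chosen set of links moves towards purity. They proved that every non-pure link is lowered by deleting some row [1, Lemma 3.1]. They remarked that one row need not lower several links together, and showed that some row lowers their average distance [1, Theorem 5.1].

A drop in the average guarantees only one lowered link. For example, for each of $k\ge3$ rows, link a constant column to the indicator column of that row. Deleting any row then lowers one link and raises all the others. It is therefore natural to ask how far the guarantee improves when larger blocks of rows may be deleted.

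We show that the answer changes abruptly at one half. Given $k$ rows, $a$ symbols and $L$ non-pure links, some block of at most $9\sqrt{(1+\ln a)L^3k}$ rows lowers half of the links. For a fraction $\frac12+\varepsilon$, there are binary alignments with $O_\varepsilon(\ln k)$ links in which all but $O_\varepsilon(1)$ rows must be deleted. Between these cases lies the strict majority, whose worst-case cost is $\Theta(\sqrt k)$ for fixed $a$ and fixed even $L$. In particular, over a fixed alphabet, the worst-case cost of lowering *all* links is one row for one link, $\Theta(\sqrt k)$ rows for two links, and $\Theta(k)$ rows for three.

The problem resembles spatial voting, with links as voters and sub-alignments as proposals. The idea of blocking a majority by pairs of voters with opposite gradients is due to Plott [4]. The size of the largest majority that can defeat a given point is studied in [5,6]. Here the preferences must be realized by columns over a fixed alphabet, and the proposals are discrete. The first-order effect of deleting data has been used to assess statistical robustness [3]. Our exponent $\frac12$ arises where the second-order effect overtakes the rounding error. We also use Ball's plank theorem [7], vertex rounding in the style of [8], and inequalities of Esseen [9] and Hoeffding [10]. We know of no earlier quantitative result on lowering links simultaneously.

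Our constructions use a selected link set, as does the application in [1], rather than the set of all pairs of sites. The constant for the strict majority is not explicit when $L$ is even, and we do not claim that $\sqrt k$ is optimal when $L$ is odd.

Section 2 decomposes the effect of a deletion. Section 3 treats half of the links and Section 4 the strict majority. Section 5 gives the construction above one half.

## 2. Some preliminary facts

As in [1], a *system* of size $k\ge2$ is an array with $k$ rows over an alphabet of size $a\ge2$. The link $e=(i,j)$ has distance
$$D_e=2H(Y_i,Y_j)-H(Y_i)-H(Y_j)\le 2\ln a,$$
where the entropies are empirical. Throughout, we consider a set of $L\ge1$ links with $D_e>0$. A *block* is a proper subset of the rows. It *lowers* (or *raises*) $e$ if its deletion strictly decreases (or increases) the distance. Any block of $k-1$ rows lowers all $L$ links.

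The *cells* of $e$ are the nonempty classes of rows that agree at both sites. Its *lines* are the classes of rows that agree at site $i$, together with those that agree at site $j$, counted separately. Each cell lies in two lines. Distinct cells are *neighbours* if they share a line, and they share at most one.

Let $w$ be nonnegative weights on the rows, and write $w(S)=\sum_{x\in S}w_x$. For a row $x$ in the cell $c$ with lines $R,R'$, set
$$\ell_e^w(x)=\ln\frac{w(R)w(R')}{w(c)^2}\ge0,\qquad \Psi_e(w)=\sum_x w_x\ell^w_e(x),$$
omitting rows of weight zero. Then $\Psi_e(w)$ is the total weight times the distance of $e$ under these weights. Let $\mathbf 1$ be the all-ones vector, and put
$$\ell_e=\ell_e^{\mathbf 1},\qquad f_e(x)=\ell_e(x)-D_e,\qquad f_e(z)=\sum_x z_xf_e(x).$$
Note that $f_e(\mathbf 1)=0$.

For $z\in[0,1]^k$, with coordinate sum $|z|$, define the *gain*
$$\Gamma_e(z)=(k-|z|)D_e-\Psi_e(\mathbf 1-z).$$
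We identify sets of rows with their indicator vectors. A set $M$ is a block lowering $e$ exactly when $\Gamma_e(M)>0$. Finally, write $\bar z(S)=z(S)/|S|$ and $\theta_S=1-\bar z(S)$.

**Lemma 2.1.** *(a) If $w'$ vanishes wherever $w$ does, then $\Psi_e(w')\le\sum_xw'_x\ell_e^w(x)$.*

*(b) We have $\Gamma_e(z)=f_e(z)+B_e(z)$, where $B_e=\sum_R B_R$ is a sum over the lines and*
$$B_R(z)=\sum_{c\subseteq R}|c|\,\theta_c\ln(\theta_c/\theta_R)\ge0 .$$

*(c) If $S,T\subseteq R$ are disjoint nonempty unions of cells, then*
$$B_R(z)\ge\frac12\,\frac{|S||T|}{|S|+|T|}\big(\bar z(S)-\bar z(T)\big)^2.$$
*Moreover, $B_R(z)\le\sum_{c\subseteq R}|c|(\theta_c-\theta_R)^2/\theta_R$ whenever $\theta_R>0$.*

*Proof.* By the definitions and the log-sum inequality,
$$\sum_xw'_x\ell^w_e(x)-\Psi_e(w')=\sum_R\sum_{c\subseteq R}w'(c)\ln\frac{w'(c)/w(c)}{w'(R)/w(R)}\ge0,$$
each inner sum being nonnegative. This proves (a), and taking $w=\mathbf 1$, $w'=\mathbf 1-z$ gives (b).

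For (c), the case $\theta_R=0$ is trivial. Otherwise use $\sum_{c\subseteq R}|c|(\theta_c-\theta_R)=0$ and
$$\tfrac12(\theta-\theta')^2\le\theta\ln(\theta/\theta')-\theta+\theta'\le(\theta-\theta')^2/\theta'\qquad(0\le\theta\le1,\ 0<\theta'\le1).$$
The upper bound follows directly. By convexity, $2B_R\ge|S|(\theta_S-\theta_R)^2+|T|(\theta_T-\theta_R)^2$. Minimizing over $\theta_R$ gives the lower bound. $\square$

Our examples use the following binary links. Partition the rows into classes $P_1,P_2,P_3$ with frequencies $p=(p_1,p_2,p_3)$, and let $h$ be the binary entropy function. The link between a constant column and the indicator of $P_i$ has distance $h(p_i)$. For $i=1,2$, the link between the indicators of $P_i$ and $P_3$ has distance
$$F_i(p)=2H(p)-h(p_i)-h(p_3).$$
For $F_1$, the values of $\ell_e$ on the three classes are
$$\ell^1(p)=\left(\ln\frac{p_1+p_2}{p_1},\ \ln\frac{(p_1+p_2)(p_2+p_3)}{p_2^2},\ \ln\frac{p_2+p_3}{p_3}\right).\tag{2.1}$$
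Exchanging the roles of $P_1$ and $P_2$ gives $\ell^2$. Put $f^i=\ell^i-F_i\cdot(1,1,1)$. The derivative of $F_i$ in a direction $d$ with coordinate sum zero is $\langle f^i,d\rangle$.

## 3. The first half of the links

**Theorem 3.1.** *In every system of size $k$ with $L$ non-pure links, some block of at most $9\sqrt{(1+\ln a)L^3k}$ rows lowers at least $\lceil L/2\rceil$ of the links.*

The proof finds a fractional block and rounds it by the following lemma.

**Lemma 3.1.** *For every $z\in[0,1)^k$ there is a set $M$ of fewer than $|z|+L$ rows such that $\Gamma_e(M)>\Gamma_e(z)-LD_e$ for each of the $L$ links.*

*Proof.* Let $w=\mathbf 1-z$. Minimize $|z'|$ over the polytope of all $z'\in[0,1]^k$ satisfying $\langle\ell_e^w,z'\rangle=\langle\ell_e^w,z\rangle$ for every $e$. An optimal vertex $z'$ has at most $L$ fractional coordinates, so its support $M$ satisfies $|M|<|z|+L$. By Lemma 2.1(a) and $\ell_e^w\ge0$,
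$$\Psi_e(\mathbf 1-M)\le\langle\ell_e^w,\mathbf 1-M\rangle\le\langle\ell_e^w,\mathbf 1-z'\rangle=\Psi_e(w).$$
The assertion follows from the definition of $\Gamma_e$. $\square$

*Proof of Theorem 3.1.* Put $A=1+\ln a$ and $t=4\sqrt{AL^3/k}$. If $t\ge\frac12$, the bound permits deleting $k-1$ rows. Assume therefore that $t<\frac12$, which implies $L<k$.

*Claim.* For each link $e$ there is a nonzero linear functional $\phi_e$ on $\mathbb R^k$ with the following property. If $\|\delta\|_\infty\le1$ and $|\phi_e(\delta)|\ge\|\phi_e\|_1/L$, then one of the vectors $z=t(\mathbf 1\pm\delta)$ satisfies $\Gamma_e(z)\ge LD_e$.

Choose the sign so that $f_e(z)=t|f_e(\delta)|$. Suppose first that at least $k/2$ rows have $\ell_e(x)<D_e/2$. Since $f_e(\mathbf 1)=0$, we get $\|f_e\|_1\ge kD_e/2$. With $\phi_e=f_e$,
$$\Gamma_e(z)\ge \frac{tkD_e}{2L}=2\sqrt{ALk}\,D_e\ge LD_e.$$

Otherwise at least $k/2$ rows have $\ell_e(x)\ge D_e/2$. Colour the cells independently and uniformly with two colours. This splits each line $R$ into parts $S_R,T_R$. Put $W_R=|S_R||T_R|/|R|$. If $c_x$ denotes the cell of $x$, then
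$$\mathbb E W_R=\frac14\sum_{x\in R}\Big(1-\frac{|c_x|}{|R|}\Big).$$
Using $(1-u)+(1-u')\ge1-uu'$ on $[0,1]^2$, and $1-\exp(-u)\ge u/(1+u)$, we obtain
$$\mathbb E\sum_RW_R\ge\frac14\sum_x\big(1-\exp(-\ell_e(x))\big)\ge\frac k8\cdot\frac{D_e}{2+D_e}\ge\frac{kD_e}{16A}.$$
Hence, for some colouring, the lines of one of the two sites have $W:=\sum W_R\ge kD_e/(32A)$. Summing over the lines of this site with $W_R>0$, define
$$\phi_e(\delta)=\sum W_R\big(\bar\delta(S_R)-\bar\delta(T_R)\big).$$
These lines are disjoint, so $\|\phi_e\|_1=2W$. Lemma 2.1(c) and the Cauchy–Schwarz inequality give
$$\Gamma_e(z)\ge B_e(z)\ge\frac{t^2\phi_e(\delta)^2}{2W}\ge\frac{2Wt^2}{L^2}\ge LD_e .$$
This proves the claim.

Ball's plank theorem [7] states that, given $L$ functionals of norm one on a finite-dimensional real normed space, there is a point of the unit ball at which each has absolute value at least $1/L$. Applied to $\ell_\infty^k$, it gives one $\delta$ that serves all links. One of the two vectors $t(\mathbf 1\pm\delta)$ therefore has $\Gamma_e\ge LD_e$ for at least $\lceil L/2\rceil$ links. Lemma 3.1 yields a block that lowers these links and has fewer than $2tk+L\le9\sqrt{AL^3k}$ rows. $\square$

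## 4. The strict majority

For even $L$, Theorem 3.1 stops one link short of a strict majority. We now find the cost of that last link.

**Theorem 4.1.** *(a) For all $a$ and $L$ there is a constant $C$ such that, in every system of size $k$ with $L$ non-pure links, some block of at most $C\sqrt k$ rows lowers more than $L/2$ of the links.*

*(b) There is an absolute constant $\gamma_0>0$ with the following property. For every even $L$ and all sufficiently large $k$, there is a binary system of size $k$ with $L$ non-pure links in which every nonempty block of at most $\gamma_0\sqrt k$ rows raises at least $L/2$ of the links.*

*Proof of (a).* By Theorem 3.1 we may assume that $L$ is even. Suppose the assertion fails. Then there is a sequence of systems in which the least size of a block lowering a strict majority, divided by $\sqrt k$, tends to infinity. Necessarily $k\to\infty$.

All asymptotic notation refers to this sequence, and $u\ll v$ means $u=o(v)$. We pass to subsequences, finitely many times, so that the ratios under discussion have finite or infinite limits and the signs under discussion are constant. Choose integers $s$ with $\sqrt k\ll s\ll k$ such that
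$$\text{no block of }O(s)\text{ rows lowers more than }L/2\text{ links.}\tag{4.1}$$

Discard the sites that lie on no link, and call a class of identical rows a *type*. There are at most $a^{2L}$ types, so we may assume that the links and the occurring types are the same throughout the sequence. Let $n_\tau$ be the size of the type $\tau$. A type or cell is *heavy* if its size is $\Theta(k)$ and *light* if its size is $o(k)$. We write $f_e(\tau)$ and $f_e(c)$ for the value of $f_e$ on a single row of $\tau$ or $c$, and likewise for $\ell_e$.

For heavy $\tau$, the inequality $n_\tau\ell_e(\tau)\le kD_e$ gives $f_e(\tau)=O(D_e)$. Call a heavy type *exposed at $e$* if its cell $c$ has a heavy neighbour. Then
$$f_e(\tau)\sim-D_e\quad\text{if }\tau\text{ is heavy and not exposed at }e.\tag{4.2}$$
Indeed, let $N=o(k)$ be the total size of the neighbours of $c$. Then $\ell_e(\tau)\le N/|c|$. If $N>0$, we also have $D_e\ge(N/k)\ln(|c|/N)\gg N/k$. Thus $\ell_e(\tau)=o(D_e)$.

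Choose $t\asymp s/k$ with $tn_\tau\ge2s$ for all heavy $\tau$. Describe a block by its vector $\mu$ of type counts, and call $y=\mu-tn$ its *deviation*. Then $f_e(\mu)=\sum_\tau y_\tau f_e(\tau)$. For neighbouring cells $c,c'$, Lemma 2.1(c) gives
$$B_e(\mu)\ge\frac14\min(|c|,|c'|)\left(\frac{y(c)}{|c|}-\frac{y(c')}{|c'|}\right)^2,\tag{4.3}$$
where $y(c)=\sum_{\tau\subseteq c}y_\tau$. Let $\mathbf e_\tau$ be the count vector of one row of type $\tau$.

*Claim 1.* Let $\tau_0$ be heavy. Then $|f_e(\tau_0)|\gg D_e/\sqrt k$ for every link, and $f_e(\tau_0)>0$ for exactly $L/2$ links. Moreover, $|f_e(\tau)|\ll s|f_e(\tau_0)|$ for all $e$ and $\tau$.

Let $\mu_\tau=\lceil tn_\tau+\frac12\rceil\le n_\tau$. The deviations lie in $[\frac12,\frac32)$, so
$$f_e(\mu)\ge\tfrac12\max_\tau\ell_e(\tau)-O(D_e).\tag{4.4}$$
Take integers $u$ with $\sqrt k\ll u\ll s$, and consider the two blocks $\mu\pm u\mathbf e_{\tau_0}$. If $\tau_0$ is exposed at $e$, both have $B_e\gtrsim u^2/k\to\infty$ by (4.3). If it is not, then $u|f_e(\tau_0)|\gg D_e$ by (4.2). In either case, $e$ is lowered for any sign with $\pm f_e(\tau_0)\ge0$.

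By (4.1), each of the two blocks lowers exactly $L/2$ links, and no link is lowered by both. If $f_e(\tau_0)=O(D_e/\sqrt k)$, then $\tau_0$ is exposed at $e$ and $u|f_e(\tau_0)|\ll u^2/k$, so both blocks would lower $e$. This proves the first two assertions. For the block that does not lower $e$, (4.4) gives
$$\max_\tau\ell_e(\tau)\le2u|f_e(\tau_0)|+O(D_e),$$
and the third assertion follows.

Claim 1 holds for every admissible $s$. Decreasing $s$ if necessary, we may also assume
$$sD_e\ll k|f_e(\tau_0)|\quad\text{for all links }e\text{ and heavy types }\tau_0.\tag{4.5}$$
Given a heavy type $\tau_0$, put
$$g_e=f_e/|f_e(\tau_0)|,\qquad G_\tau=\max\{1,\max_e|g_e(\tau)|\}\ll s.$$

*Claim 2.* Let $\tau\ne\tau_0$ satisfy $n_\tau G_\tau\gg s$, and set
$$j=\lfloor s/(4G_\tau)\rfloor,\qquad\pi=\min\{1,tn_\tau/j\}\asymp\min\{1,n_\tau G_\tau/k\}.$$
For each link $e$ there is a block with
$$y_\tau\sim j,\qquad y_{\tau_0}=-j\frac{f_e(\tau)}{f_e(\tau_0)}+o(s),\qquad B_e=O\big(|f_e(\tau_0)|/\pi\big),$$
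whose other deviations are $O(1)$.

Note that $1\ll j\ll n_\tau$ and $\pi\gg s/k\gg1/s$. Let $\Lambda=\sum_eg_e$. We define two blocks $\mu',\mu''$ that agree on every type $\rho\ne\tau$. On such a type, round $tn_\rho$ up or down so that $y_\rho\Lambda(\rho)\ge0$. On $\tau$, put
$$\mu'_\tau=\lceil tn_\tau\rceil+j,\qquad\mu''_\tau=\max\{0,\lfloor tn_\tau\rfloor-j\}.$$
The deviations at $\tau$ lie in $[j,j+1]$ and $[-j-1,-\pi j]$, respectively. For either block $\mu$ and every link, $|g_e(\mu)|\le s/4+o(s)$.

Consider the $2s+1$ blocks $\mu+u\mathbf e_{\tau_0}$ with $|u|\le s$. Since $g_e(\tau_0)=\pm1$, at least $s+g_e(\mu)$ of them have $g_e>0$, and all of these lower $e$. Let $X_e(\mu)$ count the remaining ones that also lower $e$. Summing (4.1) over $u$ gives
$$\Lambda(\mu)+\sum_eX_e(\mu)\le L/2.$$
For $\mu''$ this implies $\Lambda(\tau)\ge-L/(2\pi j)$. For $\mu'$ it then implies $X:=X_e(\mu')\le2L/\pi=o(s)$.

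There are $X+1$ integers $u$ with $-X-1<g_e(\mu'+u\mathbf e_{\tau_0})\le0$, and all lie in $[-s,s]$. One of them gives a block that does not lower $e$. This block has the stated deviations, and $\Gamma_e\le0$ implies $B_e\le(X+1)|f_e(\tau_0)|$. Claim 2 follows.

Under the hypothesis of Claim 2 we have the following consequence:
$$\text{if }G_\tau=|g_e(\tau)|\to\infty\text{ and }\tau_0\text{ is exposed at }e,\text{ then }|f_e(\tau_0)|\gg\pi.\tag{4.6}$$
Indeed, in this case $|y_{\tau_0}|\sim s/4$ and all other deviations are $o(s)$. Thus (4.3) gives $B_e\gtrsim s^2/k\to\infty$.

*Claim 3.* Every link $e$ has exactly two heavy cells $c_+,c_-$. They are neighbours, and each has size $\sim k/2$. The numbers $\alpha_e=f_e(c_+)$ and $\beta_e=-f_e(c_-)$ are positive and of the same order.

Let $\tau,\tau_0$ be distinct heavy types, so that Claim 2 applies with $\pi=1$. If $G_\tau=|g_e(\tau)|\to\infty$, then $f_e(\tau_0)=o(D_e)$. By (4.2), $\tau_0$ is exposed at $e$, contradicting (4.6). Hence, for each link, the values of $|f_e|$ on all heavy types have the same order.

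Suppose now that $f_e(\tau_0)>0$. By (4.2), the cell $c_+$ of $\tau_0$ has a heavy neighbour $c_-$. Apply Claim 2 to any heavy type $\tau$ outside $c_+$. The resulting block has $B_e=O(1)$, and $y(c_+)=-jg_e(\tau)+o(s)$ has exact order $s$. By (4.3), $y(c_-)$ has the same order and sign. This forces $\tau\subseteq c_-$, then $y(c_-)\sim j>0$, and then $f_e(\tau)<0$.

Thus $c_+$ and $c_-$ are the only heavy cells, and $\ell_e(c_\pm)=\ln(k/|c_\pm|)+o(1)$. Since $f_e(c_+)>f_e(c_-)$, we get $|c_+|\le k/2+o(k)$.

For every link, therefore, the heavy types with $f_e>0$ contain at most $k/2+o(k)$ rows. By Claim 1, these numbers sum over the links to $Lk/2-o(k)$. Each must be $k/2+o(k)$, which proves Claim 3.

In particular, $D_e\to\ln2$ and $\alpha:=\max_e\alpha_e\to0$, and every heavy type is exposed at every link. By (4.5), $k\alpha\gg s$.

*Claim 4.* Every light cell $c$ of a link $e$ satisfies $|c|f_e(c)\le o(k\alpha\alpha_e)$.

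Suppose instead that $|c|f_e(c)\gtrsim k\alpha\alpha_e$. Fix a heavy type $\tau_0$, and let $\tau$ be a largest type in $c$. Then $n_\tau G_\tau\gtrsim k\alpha\gg s$, so Claim 2 applies with $\pi\gtrsim\alpha$. Every link $e'$ has $|f_{e'}(\tau_0)|=O(\alpha)$, so (4.6) forces $G_\tau=O(1)$. Hence $j\asymp s$ and $\pi\asymp|c|/k$, and the block given by Claim 2 for $e$ has $B_e=O(k/|c|)$.

Since $\ell_e(c)>D_e\to\ln2$, the cell $c$ has a neighbour $c'$ with $|c'|\gtrsim|c|$. We have $y(c)/|c|\asymp s/|c|$. The ratio $y(c')/|c'|$ is $O(s/k)$ if $c'$ contains $\tau_0$, and $O(1/|c|)$ otherwise. Both bounds are $o(s/|c|)$. Now (4.3) gives $B_e\gtrsim s^2/|c|\gg k/|c|$, a contradiction. This proves Claim 4.

To finish, fix a link $e$, and let $R$ be the line of $c_+$ not shared with $c_-$. The other cells in $R$ are light and have $f_e\to\infty$. By Claim 4, their total size is $o(k\alpha)$. Therefore
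$$\alpha_e\le\ell_e(c_+)-\ell_e(c_-)\le\ln\frac{|c_-|}{|c_+|}+\ln\frac{|R|}{|c_+|}\le\frac{|c_-|}{|c_+|}-1+o(\alpha).$$
From $f_e(\mathbf 1)=0$ and Claim 4, we also have $|c_+|\alpha_e\ge|c_-|\beta_e-o(k\alpha\alpha_e)$. Together these give
$$\alpha_e/\beta_e\ge1+\alpha_e-o(\alpha).\tag{4.7}$$

Choose a link $e^*$ with $\alpha_{e^*}=\alpha$. Take heavy types $\tau$ in its negative cell and $\tau'$ in its positive cell. Let $i=\lceil2/\alpha\rceil=o(s)$, and delete $i+1$ rows of $\tau$ and $i$ rows of $\tau'$.

Each of the $L/2$ links with $f_e(\tau)>0$ has gain at least $(i+1)\alpha_e-i\beta_e$. The further link $e^*$ has gain at least $i\alpha-(i+1)\beta_{e^*}$. All these quantities are eventually positive by (4.7). This contradicts (4.1). $\square$

*Proof of (b).* By duplicating columns, it suffices to treat $L=2$. Take three classes with $|P_1|=|P_3|=\lceil3k/11\rceil-1$, so that
$$5/11<p_2\le5/11+2/k.$$
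Use the links with distances $h(p_2)$ and $F_1(p)$. Let $M$ have $s$ rows, $1\le s\le\gamma_0\sqrt k$, of which $s_2$ lie in $P_2$.

Suppose that $M$ does not raise the first link. The frequency of $P_2$ stays below $\frac12$, so it cannot have increased. Thus $s_2\ge p_2s>5s/11$. By integrality,
$$s_2-p_2s\ge1/11-2s/k.$$
By (2.1), $\ell^1_1=\ell^1_3\to\ln(8/3)$ and $\ell^1_2\to\ln(64/25)$. By Lemma 2.1(b) and (c), the gain of the second link is
$$(\ell^1_2-\ell^1_1)(s_2-p_2s)+O(s^2/k)\le-\tfrac1{11}\ln\tfrac{25}{24}+O(\gamma_0^2)+o(1).$$
This is negative for small $\gamma_0$ and large $k$. $\square$

**Corollary 4.1.** *Over a fixed alphabet, the worst-case number of rows needed to lower all of $L$ non-pure links is $1$ for $L=1$, is $\Theta(\sqrt k)$ for $L=2$, and is at least $k/2-O(1)$ for $L\ge3$.*

*Proof.* The first case is [1, Lemma 3.1], and the second is Theorem 4.1. For the third, take three classes of size $k/3+O(1)$ and the links with distances $h(p_1),h(p_2),h(p_3)$, duplicated as needed. Under any deletion, some frequency $p_i$ does not decrease. If $h(p_i)$ is lowered, the new frequency must exceed $1-p_i$. Then fewer than $|P_i|/(1-p_i)=k/2+O(1)$ rows remain. $\square$

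## 5. The barrier above one half

**Theorem 5.1.** *For every $\varepsilon>0$ there are $C,\gamma>0$ with the following property. For all $k\ge2$ and $L\ge1$, there is a binary system of size $k$ with $L$ pairwise disjoint non-pure links in which every block lowering at least $(\frac12+\varepsilon)L$ of the links leaves at most*
$$C(1+ke^{-\gamma L})$$
*rows.*

*Conversely, in every system of size $k$ over $a$ symbols, any $L$ links can be made pure while leaving at least $\lceil ka^{-L}\rceil$ rows.*

We use pairs of links with nearly opposite gradients. A small change of frequencies lowers both links of such a pair only if it is nearly orthogonal to those gradients. The first two lemmas show that, for any given change, this is unlikely for a suitably chosen random pair.

**Lemma 5.1.** *There are real-analytic curves $p(\lambda)$ in the open probability simplex and $v(\lambda)$ in $\mathbb R^3\setminus\{0\}$, for $0\le\lambda\le1$, such that*
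$$f^1(p(\lambda))=\lambda v(\lambda),\qquad f^2(p(\lambda))=-(1-\lambda)v(\lambda),\qquad\langle v(\lambda),p(\lambda)\rangle=0.$$
*The vectors $v(\lambda)$ span $\mathbb R^3$.*

*Proof.* The second derivative of $F_1$ in a tangent direction $d\ne0$ is
$$-\frac{p_1p_2}{p_1+p_2}\Big(\frac{d_1}{p_1}-\frac{d_2}{p_2}\Big)^2-\frac{p_2p_3}{p_2+p_3}\Big(\frac{d_2}{p_2}-\frac{d_3}{p_3}\Big)^2<0.$$
Also, $F_1$ vanishes at the vertices of the simplex. By (2.1), its inward derivative is $+\infty$ at all other boundary points. The same holds for $F_2$.

Hence $(1-\lambda)F_1+\lambda F_2$ has a unique maximizer $p(\lambda)$, which is interior. It is analytic in $\lambda$ by the implicit function theorem. There the vector $(1-\lambda)f^1+\lambda f^2$ is constant and has $p$-mean zero, so it vanishes. The three identities therefore hold with
$$v=f^1-f^2=\Big(\ln\frac{p_1}{1-p_2},\ \ln\frac{1-p_1}{p_2},\ \ln\frac{1-p_1}{1-p_2}\Big)+\big(h(p_1)-h(p_2)\big)(1,1,1).$$

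Let $\varphi=(1+\sqrt5)/2$. The vector (2.1) is constant at $(1,\varphi,1)/(2+\varphi)$, so this point is $p(0)$. By symmetry, $p(1)=(\varphi,1,1)/(2+\varphi)$. Thus $F_1$ and $F_2$ have no common critical point, and $v\ne0$.

At $\lambda=\frac12$, symmetry gives $p_1=p_2=u_0$. The critical point equation is $4(1-2u_0)^2=u_0(1-u_0)$, whence $u_0=(1-17^{-1/2})/2$. The vector $v(\frac12)$ is a nonzero multiple of $(1,-1,0)$. It remains to show that the vectors $(v_1+v_2,v_3)$ span $\mathbb R^2$. We have
$$v_1+v_2=\psi(p_1)-\psi(p_2),\qquad v_3=\chi(p_1)-\chi(p_2),$$
where $\psi(u)=\ln(u(1-u))+2h(u)$ and $\chi(u)=\ln(1-u)+h(u)$.

To three decimals, $v(0)=(-0.791,\,0.383,\,0.171)$, so $(v_1+v_2)/v_3<-2.3$ at $\lambda=0$. The analytic function $p_1-p_2$ is not identically zero, so it is nonzero on a punctured neighbourhood of $\frac12$. As $\lambda\to\frac12$, the same ratio therefore tends to $\psi'(u_0)/\chi'(u_0)$. To three decimals, $\psi'(u_0)=2.021$ and $\chi'(u_0)=-1.115$, so this limit exceeds $-1.9$. The ratio is not constant, as required. $\square$

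Choose $\lambda$ uniformly in $[\frac13,\frac23]$. Given $\lambda$, choose colours $\kappa_1,\dots,\kappa_N\in\{1,2,3\}$ independently with law $p(\lambda)$. Below, $\|\cdot\|$ is the Euclidean norm and $\mathbf e_1,\mathbf e_2,\mathbf e_3$ are the unit vectors.

**Lemma 5.2.** *For every $\varepsilon>0$ there is $\eta>0$ such that, for all $N$ and all $\delta\in\mathbb R^N$ with $\sum_i\delta_i=0$, the vector $d=\sum_i\delta_i\mathbf e_{\kappa_i}$ satisfies*
$$\Pr\big(|\langle v(\lambda),d\rangle|<\eta\|d\|\big)\le\varepsilon .$$

*Proof.* Order the coordinates so that $|\delta_1|\ge|\delta_2|\ge\cdots$. For an integer $K=K(\varepsilon)$ chosen below, put
$$U=\sum_{i\le K}\delta_i\mathbf e_{\kappa_i},\qquad T=\sum_{i>K}\delta_i(\mathbf e_{\kappa_i}-p),\qquad\sigma^2=\sum_{i>K}\delta_i^2.$$
Then $d=U-(U_1+U_2+U_3)p+T$. Consequently,
$$\|d\|\le3\|U\|+\|T\|,\qquad\langle v,d\rangle=\langle v,U\rangle+\langle v,T\rangle.\tag{5.1}$$
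We exclude three events, each of probability at most $\varepsilon/3$.

First, $\mathbb E\|T\|^2\le\sigma^2$. Outside one such event, $\|T\|\le\sigma\sqrt{3/\varepsilon}$.

Second, suppose $\sigma>0$, and put $r=\sigma/\sqrt K$. We use Esseen's inequality [9]: if $\xi_i$ are independent, $\xi'_i$ are independent copies of them, and $I$ is an interval of length $r$, then
$$\Pr\Big(\sum_i\xi_i\in I\Big)\le C_0\Big(\sum_i\mathbb E\min\{1,(\xi_i-\xi_i')^2/r^2\}\Big)^{-1/2},$$
where $C_0$ is absolute. Apply it, given $\lambda$, to $\xi_i=\delta_iv_{\kappa_i}$. By compactness, $\min_ip_i$ and $\max_iv_i-\min_iv_i$ are bounded away from zero. The sum on the right is therefore at least an absolute constant times $\sum_i\min\{1,\delta_i^2/r^2\}$.

This last sum is at least $K$. If $|\delta_K|\ge r$, its first $K$ terms equal one. Otherwise its terms with $i>K$ add up to $\sigma^2/r^2=K$. Thus, for large $K$, we have $|\langle v,d\rangle|>r/2$ outside a second such event.

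Third, for each unit vector $u$, Lemma 5.1 shows that $\langle v(\lambda),u\rangle$ has only finitely many zeros. Compactness of the unit sphere gives
$$\sup_{\|u\|=1}\Pr\big(|\langle v(\lambda),u\rangle|<\beta\big)\to0\qquad(\beta\to0).$$
Choose $\beta$ so that this supremum is at most $3^{-K}\varepsilon/3$. The vector $U$ has at most $3^K$ possible values. By a union bound, $|\langle v,U\rangle|\ge\beta\|U\|$ outside a third such event.

Outside these three events, suppose that $|\langle v,d\rangle|<\eta\|d\|$, where $\eta\le\beta/6$. By (5.1),
$$\beta\|U\|\le\tfrac\beta6\big(3\|U\|+\|T\|\big)+\|v\|\|T\|.$$
Hence $\|d\|\le C_1\sigma$, where $C_1$ depends only on $\varepsilon$. Since $d\ne0$, we have $\sigma>0$, and so $\sigma/(2\sqrt K)<\eta C_1\sigma$. This is impossible once $\eta\le1/(2C_1\sqrt K)$. $\square$

A colouring $\kappa$ of $[N]=\{1,\dots,N\}$ maps probability vectors $w,w'$ on $[N]$ to colour distributions $q,q'$. Call $\kappa$ *doubly improved* by $(w,w')$ if $F_1(q')<F_1(q)$ and $F_2(q')<F_2(q)$.

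**Lemma 5.3.** *For every $\varepsilon>0$ there are $N$, $\rho>0$ and a finite list of surjective colourings of $[N]$ with the following property. If $w,w'$ are within $\ell_1$-distance $\rho$ of the uniform distribution, then at most an $\varepsilon$ fraction of the list is doubly improved.*

*Proof.* Take $\eta$ from Lemma 5.2 for $\varepsilon/4$. By uniform continuity, choose $\rho>0$ so that the following holds for all $\lambda\in[\frac13,\frac23]$. Every distribution $q$ with $\|q-p(\lambda)\|_1\le2\rho$ is positive and satisfies
$$\|f^1(q)-\lambda v(\lambda)\|<\eta/3,\qquad\|f^2(q)+(1-\lambda)v(\lambda)\|<\eta/3.$$
Let $\mathcal G$ be the event that the empirical distribution of $\kappa_1,\dots,\kappa_N$ is within $\ell_1$-distance $\rho$ of $p(\lambda)$. Choose $N$ so that $\Pr(\mathcal G)\ge\frac12$. On $\mathcal G$, the colouring is surjective, and the segment from $q$ to $q'$ lies within $2\rho$ of $p(\lambda)$.

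Fix $w,w'$. Suppose that $\mathcal G$ holds and $\kappa$ is doubly improved. For $d=q'-q$, the mean value theorem gives
$$\lambda\langle v,d\rangle<\eta\|d\|/3,\qquad-(1-\lambda)\langle v,d\rangle<\eta\|d\|/3.$$
Hence $|\langle v,d\rangle|<\eta\|d\|$. By Lemma 5.2 with $\delta=w'-w$, double improvement has probability at most $\varepsilon/2$ given $\mathcal G$.

The conditional law of $\kappa$ has finite support and does not depend on $w,w'$. Approximate it within total variation distance $\varepsilon/2$ by a rational law on the same support, and list the colourings with the corresponding multiplicities. $\square$

*Proof of Theorem 5.1.* Apply Lemma 5.3 with $\varepsilon/2$, and let $b$ be the length of the list. If $k$ or $L$ is below a constant depending on $\varepsilon$, enlarging $C$ makes the bound trivial. We may thus assume $k\ge2N/\rho$, $k\ge N$ and $L>\max\{2b,4b/\varepsilon\}$. Put $r=\lfloor L/(2b)\rfloor\ge L/(4b)$.

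Fix $N$ label counts, each equal to $\lfloor k/N\rfloor$ or $\lceil k/N\rceil$, with sum $k$. Their frequency vector $w$ is within $\ell_1$-distance $\rho/2$ of uniform. Choose $r$ independent, uniformly random labellings of the rows with these counts.

Each labelling, composed with each colouring in the list, partitions the rows into three nonempty classes. For each such partition, add the two links with distances $F_1$ and $F_2$, using four new binary columns. Complete the set to $L$ links by fewer than $2b$ arbitrary non-pure binary links on new columns.

Let $S$ be a set of $m$ retained rows. Call a labelling *atypical for $S$* if its frequency vector on $S$ has $\ell_1$-distance more than $\rho/2$ from $w$. Suppose that at most $\varepsilon r/2$ labellings are atypical. By Lemma 5.3, at most $\varepsilon rb$ of the $rb$ pairs then have both links lowered. The number of lowered links is therefore at most
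$$(1+\varepsilon)rb+2b<\big(\tfrac12+\varepsilon\big)L.\tag{5.2}$$

Hoeffding's inequality for sampling without replacement [10] bounds by $2\exp(-2mu^2)$ the probability that a given label frequency deviates by at least $u$. Hence a labelling is atypical with probability at most
$$2N\exp\big(-m\rho^2/(2N^2)\big).$$
For $m$ above a constant, this is at most $e^{-\zeta m}$, where $\zeta=\rho^2/(4N^2)$. By independence, there is $m_0=m_0(\varepsilon)\ge1$ such that, for $m\ge m_0$, more than $\varepsilon r/2$ labellings are atypical with probability at most
$$2^re^{-\zeta m\varepsilon r/2}\le e^{-\zeta m\varepsilon r/4}\le e^{-\gamma Lm},\qquad\gamma=\frac{\zeta\varepsilon}{16b}.$$

There are at most $(ek/m)^m$ sets $S$ of size $m$. A union bound over all $m\ge\max\{m_0,\,ke^{2-\gamma L}\}$ gives total probability at most $\sum_{m\ge1}e^{-m}<1$. For some choice of the labellings, therefore, (5.2) applies to every retained set of at least this size. This proves the first assertion.

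For the converse, identify the alphabet with $\mathbb Z/a\mathbb Z$. Classify the rows by the $L$ differences between their two symbols at each link. Some class has at least $\lceil ka^{-L}\rceil$ rows. Within that class, the two columns of each link differ by a constant, so every link is pure. $\square$

In particular, take $L=\lceil\gamma^{-1}\ln k\rceil$. In the resulting system, half of the links can be lowered by deleting $O_\varepsilon\big(\sqrt k\,(\ln k)^{3/2}\big)$ rows. Lowering a fraction $\frac12+\varepsilon$ of them leaves at most $2C$ rows.
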